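# Denoising of points on surfaces: the kernel nuclear norm as a projection

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine what the Gaussian kernel nuclear norm denoiser does to noisy samples of a $d$-dimensional surface in $\mathbb R^n$. For small noise and dense sampling, we show that every global minimizer projects the data onto the unknown surface, provided the regularization parameter lies in an explicit window. The window does not depend on $n$, and it is nonempty once the kernel width exceeds twice the noise level of a single coordinate. Its lower edge is sharp in every fixed dimension. Below this edge, the deviation from the projection is $O(1/(n-d))$ in mean square, so the edge disappears in high dimensions. We also give a finite sample bound for arbitrary point clouds, which is logarithmic in the effective rank of the kernel matrix and minimax optimal up to a constant.

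## 1. Introduction

Image patches and the frames of a dynamic image series are often modeled as points on a low-dimensional surface. Poddar and Jacob [1, 2] showed that points on a bandlimited surface have a low-rank feature matrix, and proposed to denoise them by penalizing its nuclear norm. Their algorithm uses the Gaussian kernel, whose matrix has full rank whenever the points are distinct. The rank argument therefore does not tell us where the denoised points go, or how to choose the kernel width and the regularization parameter.

We ask whether this denoiser acts as the projection onto the surface. The question calls for exact constants. For a planar curve and noise variance $\tau^2$, the raw data have mean squared error $2\tau^2$, while projection onto the true curve gives about $\tau^2$. We show that the denoiser matches the projection over an explicit range of parameters, although it is given neither the surface nor its dimension. Excessive regularization provably destroys this property.

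The behavior under weak regularization has no linear counterpart. Singular value thresholding below its threshold retains a fixed fraction of the noise in each direction, so its error grows with the codimension. In contrast, the kernel nuclear norm is multiplicative over independent directions. Residual noise becomes more expensive as directions are added, and its total energy tends to zero.

The closest earlier work consists of the sampling theory for noiseless points [1, 4] and the related kernel low-rank algorithms [3, 5]. We know of no earlier risk bound for the denoiser of [1]. The linear case is well understood [6]. Guarantees are also available for other manifold denoisers, based on density ridges, local averages and convex hulls [7–10]. Our lower bound on the nuclear norm is a finite sample relative of the measurement argument by which Bach [11] compares kernel and Shannon entropies. The square root of the density enters as in classical eigenvalue asymptotics [12], and we use Bargmann's monomial realization of the Gaussian features [13].

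## 2. Kernel nuclear norm & projection

For $X=[x_1,\dots,x_N]\in\mathbb R^{n\times N}$, let $K(X)_{ij}=\exp(-|x_i-x_j|^2/2\sigma^2)$. Any feature matrix with this Gram matrix has nuclear norm
$$R(X)=\|\Phi(X)\|_*=\operatorname{tr}K(X)^{1/2}.$$
We observe $y_i=x_i+\tau\zeta_i$, where the $\zeta_i$ are independent standard Gaussian vectors, independent of $X$. The denoiser of [1] is
$$\hat X\in\arg\min_{X'}\ \|X'-Y\|_F^2+\lambda R(X').\tag{1}$$
Our results hold for every measurable choice of global minimizer. We write $t=\tau/\sigma$ and $\mathcal E(X,X')=N^{-1}E\|X-X'\|_F^2$. All proofs are in the Appendix.

### 2.1. Nuclear norm of the features: graph bounds

In this subsection $\sigma=1$, and we realize the features in $L^2(\mathbb R^n)$ as $\phi(x)=(2/\pi)^{n/4}e^{-|\cdot-x|^2}$. We first bound $R$ from below using the degrees of an auxiliary graph.

**Proposition 1.** *Let $z_1,\dots,z_N\in\mathbb R^n$, $\epsilon>0$, and $D_i\ge\sum_j e^{-|z_i-z_j|^2/2\epsilon}$. Then, for every $X$,*
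$$R(X)\ge\Big(\frac{2\sqrt\epsilon}{1+\epsilon}\Big)^{n/2}\sum_i D_i^{-1/2}\,e^{-|x_i-z_i|^2/(1+\epsilon)}.\tag{2}$$

We will build the $z_i$ from the noise, so that (2) charges a candidate solution for any noise it retains.

For a finite measure $\mu$, define $\mathcal R(\mu)=\operatorname{tr}(\int\phi\phi^*d\mu)^{1/2}$. This quantity is monotone and subadditive in $\mu$, multiplicative over product measures, and invariant under isometric embeddings. Let $G_s$ denote the centered Gaussian density with covariance $sI$.

**Proposition 2.** *If the $x_i$ have law $\mu$, then $ER(X)\le\sqrt N\,\mathcal R(\mu)$. For finite measures on $\mathbb R^k$ and $a\ge0$,*
$$\mathcal R(\mu)\le(2/\pi)^{k/4}\int\sqrt{\mu*G_{1/8}},\qquad \mathcal R\big(\mathcal N(0,a^2I_k)\big)\le e^{ka}.\tag{3}$$

### 2.2. Surface recovery: regularization conditions

Let $S\subset\mathbb R^{n_0}\subseteq\mathbb R^n$ be a finite union of $C^1$ embedded closed $d$-cubes, with $1\le d<n_0$, whose overlaps have zero area. This covers compact smooth manifolds, including closed nonsingular bandlimited surfaces. It also allows boundaries, corners and crossings. We set $m=n-d$.

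The $x_i$ are drawn independently from a density $\rho$ on $S$ that is positive and continuous on each cube. The effective number of neighbors of a point and the local regularization level are
$$M(x)=N\rho(x)\Big(\frac{\pi\sigma^2}2\Big)^{d/2},\qquad \ell(x)=\frac{\lambda}{\sigma^2\sqrt{M(x)}}.$$
We let $\sigma\to0$ with $S,\rho,t$ and the function $\ell$ fixed, in one of two regimes:

- **(F)** $n=n_0$ is fixed and $N\sigma^d\to\infty$.
- **(H)** $n=n(\sigma)\ge n_0$ is arbitrary and $N\ge n^{Q(\sigma)}$. The finite exponent $Q(\sigma)$ is supplied by the proof and does not depend on $n$.

Let $\Pi_i$ be the projector onto the tangent space at $x_i$. To first order, the projection of $y_i$ onto $S$ is
$$\tilde x_i=x_i+\tau\Pi_i\zeta_i.$$
We say that the denoiser *projects* if $\mathcal E(\hat X,\tilde X)=o(\tau^2)$. In that case $\mathcal E(\hat X,X)=(d+o(1))\tau^2$, compared with $n\tau^2$ for the raw data.

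Set $a(x)=0$ where $\ell(x)\ge2t$. Elsewhere, let $a(x)\in(0,t)$ be the unique solution of
$$\ell(x)\,e^{ma}=2(t-a).\tag{4}$$
Let $X^a$ consist of the points $\tilde x_i+(a(x_i)/t)(y_i-\tilde x_i)$, which retain the fraction $a/t$ of the normal noise.

**Proposition 3.** *Let $\beta=\max(2t,\sup\ell)$. In both regimes,*
$$\mathcal E(\hat X,X^a)\le\beta\,\mathcal E(\hat X,\tilde X)+o(\sigma^2).\tag{5}$$
*In particular, if $\beta<1$, then*
$$\frac{\delta}{1+\sqrt\beta}-o(1)\le\frac{\mathcal E(\hat X,\tilde X)^{1/2}}{\sigma}\le\frac{\delta}{1-\sqrt\beta}+o(1),\tag{6}$$
*where*
$$\delta^2=m\int_Sa^2\rho\ \le\ \frac1m\int_S\log_+^2\!\Big(\frac{2t}{\ell}\Big)\rho .$$

Thus the denoiser shrinks the data toward the surface by the rule (4). The description is asymptotically exact when $a\equiv0$, and has relative error at most $\sqrt\beta/(1-\sqrt\beta)$ otherwise. We now state the conditions for projection.

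**Proposition 4.**

1. *In regime (F), let $\beta<1$. The denoiser projects if and only if $\ell\ge2t$ almost everywhere.*
2. *In regime (H), let $\beta<1$ and $n\to\infty$. The denoiser projects, however small $\ell$ is.*
3. *In either regime, the denoiser does not project if $\ell\ge8/5$ on a set of positive area.*

For uniform sampling, projection is therefore guaranteed when
$$2\tau\sigma\sqrt M\le\lambda<\sigma^2\sqrt M.\tag{7}$$
The lower edge is exact in fixed dimension, and the upper edge is correct within a factor of $8/5$. Note that (7) only requires $\sigma>2\tau$. The kernel may be much narrower than the typical displacement $\tau\sqrt n$ of a point.

### 2.3. Recovery of arbitrary point clouds in high dimensions

We now drop the surface model and the small noise limit. We measure the complexity of a cloud by its effective rank $R(X)^2/N$, which equals $r$ when $K(X)$ has $r$ equal nonzero eigenvalues.

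**Proposition 5.** *There are absolute constants $A_0,C$ with the following property. Let $\tau\le\sigma$, $r\ge e^2$, $q=\lceil\max(12,\log r)\rceil$ and $N\ge(3n)^{2q}$. Choose $\lambda=A_0\tau\sigma\sqrt{N/r}$. Then every fixed or random cloud with $ER(X)\le\sqrt{Nr}$ satisfies*
$$\mathcal E(\hat X,X)\le C\,\tau\sigma\log r.\tag{8}$$
*If $n\ge(\log r)/2t$, there is such a cloud on which every estimator has error at least $\frac18\tau\sigma\log r$.*

For comparison, the error per point in linear rank-$r$ denoising is of order $\tau^2r$ when $N\ge n\ge r$ [6]. The error in (8) is only logarithmic in the rank. For fixed $r$, the required number of points is polynomial in $n$.

## 3. Results

We illustrate (4) with uniform sampling, $\sigma=10\tau$, and $\lambda$ equal to one quarter of the lower edge in (7). The entries are evaluations of the formula, not simulations. The last row uses the factor $3/4$ that linear soft thresholding gives at one quarter of its threshold.

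| Codimension $m$ | 1 | 10 | 100 | 1000 |
|---|---|---|---|---|
| Retained fraction $a/t$ | 0.731 | 0.562 | 0.125 | 0.0137 |
| Retained energy $/\tau^2$ | 0.53 | 3.15 | 1.57 | 0.19 |
| Retained energy $/\tau^2$, linear rule | 0.56 | 5.6 | 56 | 563 |

By (6), $\mathcal E(\hat X,\tilde X)/\tau^2$ is asymptotically between $0.47$ and $3.3$ times the middle row. The two rules nearly agree for planar curves, and differ by orders of magnitude in high dimensions.

## 4. Conclusion

The Gaussian kernel nuclear norm denoiser acts as a projection over an explicit range of parameters, even though its kernel matrix has full rank. Its error on general clouds is governed by the logarithm of the effective rank.

These results concern global minimizers of the nonconvex problem (1). We do not show that the reweighted iteration of [1] finds them. We also leave open the exact upper edge of the window and the best exponent $Q(\sigma)$.

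## Appendix: proofs

We measure lengths in units of $\sigma$ and $\lambda$ in units of $\sigma^2$. The sampling density on the rescaled surface is then $\sigma^d\rho$. We write $\operatorname{av}$ for the average over $i$, and $\bar E=E\operatorname{av}$.

We repeatedly use trace duality: if the operator with columns $f_i$ has norm at most one, then $R(X)\ge\sum_i|\langle f_i,\phi(x_i)\rangle|$.

### A. Proofs of Propositions 1 and 2

Let $g_i=(2/\pi\epsilon)^{n/4}e^{-|\cdot-z_i|^2/\epsilon}$. Gaussian integration gives
$$\langle g_i,g_j\rangle=e^{-|z_i-z_j|^2/2\epsilon},\qquad\langle g_i,\phi(x)\rangle=\Big(\frac{2\sqrt\epsilon}{1+\epsilon}\Big)^{n/2}e^{-|x-z_i|^2/(1+\epsilon)}.$$
The Gram matrix of the vectors $g_i/\sqrt{D_i}$ is similar to a substochastic matrix, so its norm is at most one. Trace duality proves (2).

For a positive operator $T$ and an orthonormal basis $(e_j)$, we have $\operatorname{tr}T^{1/2}\le\sum_j\langle e_j,Te_j\rangle^{1/2}$. Apply this to $T=\Phi\Phi^*$ in an eigenbasis of $ET$. Jensen's inequality then gives $ER(X)\le\sqrt N\mathcal R(\mu)$.

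Next, $\mathcal R(\mu)$ is the nuclear norm of the operator $L^2(\mu)\to L^2(\mathbb R^k)$ with kernel $\phi(x)(z)$. For $0<s<1$ and any positive function $h$,
$$e^{-|z-x|^2}=(\pi s(1-s))^{-k/2}\int \Big[e^{-|z-y|^2/(1-s)}h(y)\Big]\Big[h(y)^{-1}e^{-|y-x|^2/s}\Big]dy.$$
The nuclear norm of a product is at most the product of the Hilbert–Schmidt norms. Choosing $h^4=\mu*G_{s/4}$ gives
$$\mathcal R(\mu)\le(2\pi s(1-s))^{-k/4}\int\sqrt{\mu*G_{s/4}}.$$
The choice $s=1/2$ is the first bound in (3). For $\mu=\mathcal N(0,a^2I_k)$, the right side equals
$$\Big(\frac{4a^2}s+\frac{1+4a^2}{1-s}\Big)^{k/4}.$$
Its infimum over $s$ is $(2a+\sqrt{1+4a^2})^{k/2}\le e^{ka}$. ∎

### B. Proofs of Propositions 3 and 4

Set $b=\ell e^{ma}$ and $\theta=2(t-a)/b$. The definition of $a$ gives
$$0<\theta\le1,\qquad \ell\le b\le\beta,\qquad ab=2a(t-a),\qquad ma\le\log_+(2t/\ell).$$
Differentiating (4) shows that $ma$ is a 1-Lipschitz function of $\log\ell$, for every $m$. A subscript $i$ denotes evaluation at $x_i$.

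Write $v_i=\hat x_i-\tilde x_i$ and $\nu_i=(I-\Pi_i)\zeta_i$, and let $NJ$ be the minimum in (1). Comparison with $Y$ gives $\|\hat X-Y\|_F^2\le\lambda N$, so the $v_i$ have finite second moments.

**Step 1: an upper bound.** We show that, uniformly in $n$,
$$EJ\le\bar E\,[m(t-a)^2+b]+o(1).\tag{9}$$
Divide each parameter cube into equal subcubes of side $L\sigma$. On each subcube, replace the embedding by its affine Taylor approximation at the center. If $L\to\infty$ slowly enough, this moves $x_i$ to a point $\bar x_i$ with $|\bar x_i-x_i|=o(1)$ uniformly.

Cell $c$ becomes a parallelepiped $P_c$ of diameter $O(L)$ and volume of order $L^d$. On it, $\bar x_i$ has density $(1+o(1))\sigma^d\rho_c$, where the subscript $c$ denotes the value at the center. For $x_i$ in this cell, use the competitor
$$x_i^\circ=\bar x_i+t\Pi_c\zeta_i+a_c(I-\Pi_c)\zeta_i.$$
Its expected fidelity cost per point is $\bar E\,m(t-a)^2+o(1)$.

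The part of its law coming from cell $c$ is the product of a tangential measure and $\mathcal N(0,a_c^2I_m)$. By (3), this part has $\mathcal R$ at most
$$(1+o(1))(2/\pi)^{d/4}\sqrt{\sigma^d\rho_c}\;e^{ma_c}\int\sqrt{1_{P_c}*G_{t^2+1/8}}.$$
Since $P_c$ is convex, $1_{P_c}*G_s\le\exp(-\operatorname{dist}(\cdot,P_c)^2/2s)$. Steiner's formula therefore bounds the integral by $|P_c|+O(L^{d-1})$.

After multiplication by $\lambda/\sqrt N$, the cell contributes at most $(1+o(1))b_c$ times its probability. Subadditivity and Proposition 2 give (9).

**Step 2: a lower bound.** We claim that
$$\frac\lambda N\,ER(\hat X)\ge\bar E\,b\big(1-ma+\theta\,\nu\cdot v-|v|^2\big)-o(1).\tag{10}$$
We prove this here in regime (F). Regime (H) is treated in Appendix D.

Let $\eta_i$ be fresh independent standard Gaussian vectors in the normal spaces, and put
$$\chi_i=\theta_i\nu_i+\sqrt{1-\theta_i^2}\,\eta_i,\qquad z_i=\tilde x_i+\chi_i/2.$$
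Given $x_i$, the vector $\chi_i$ is standard Gaussian in the normal space and independent of $\Pi_i\zeta_i$. Fix $\epsilon\in(0,1)$, and let $D_i$ equal the sum in Proposition 1. Then $\lambda R(\hat X)\ge\sum_ie^{u_i}$, where
$$u_i=\log\lambda+\frac n2\log\frac{2\sqrt\epsilon}{1+\epsilon}-\frac12\log D_i-|v_i-\chi_i/2|^2.$$

To estimate the degrees, let
$$F_i=\sigma^{-d}E\big[e^{-|z_i-z_j|^2/2\epsilon}\,\big|\,x_i,z_i\big],\qquad j\ne i.$$
A point $x_j$ at distance $s$ from $z_i$ contributes at most $Ce^{-cs^2}$ after averaging over its noise. The rescaled surface has area $O(s^d)$ in every ball of radius $s$. Hence $F_i$ is uniformly bounded, and the contribution of distant points is uniformly small.

Almost every point of $S$ is interior to one cube and lies in no other. Around such a point, the rescaled surface converges in $C^1$ to its tangent plane. On that plane the tangential noise preserves Lebesgue measure, and the normal coordinate of $z_j$ has law $\mathcal N(0,I_m/4)$. Thus, with the point of $S$ and the offset $z_i-x_i$ held fixed,
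$$F_i\to F_i^0=\rho_i(2\pi\epsilon)^{d/2}\Big(\frac{4\epsilon}{1+4\epsilon}\Big)^{m/2}\exp\Big(-\frac{|\chi_i|^2}{2+8\epsilon}\Big).$$
By Jensen's inequality,
$$E\Big[\log\frac{D_i}{N\sigma^dF_i^0}\,\Big|\,x_i,z_i\Big]\le\log_+\frac{F_i+(N\sigma^d)^{-1}}{F_i^0}.\tag{11}$$
The right side tends to zero pointwise and is at most $C+|\chi_i|^2/2$, so its mean tends to zero.

Substituting $F_i^0$ and the definition of $\ell$ into $u_i$ yields
$$u_i\ge\log\ell_i+\chi_i\cdot v_i-|v_i|^2-\epsilon\Big(\frac n2+|\chi_i|^2\Big)-\frac12\log\frac{D_i}{N\sigma^dF_i^0}.$$
Letting $\epsilon\to0$ slowly enough, we obtain
$$\bar E\,bu\ge\bar E\,b\big(\log\ell+\chi\cdot v-|v|^2\big)-o(1).\tag{12}$$
The minimizer does not depend on the $\eta_i$, so $\bar E\,b\,\chi\cdot v=\bar E\,b\theta\,\nu\cdot v$. The tangent inequality $e^u\ge b(1+u-\log b)$ now proves (10).

**Step 3: comparison.** Add the fidelity cost $\bar E|v-t\nu|^2$ to (10). Using $b\theta=2(t-a)$, $ab=2a(t-a)$ and $E[|\nu_i|^2\mid x_i]=m$, we complete the square:
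$$EJ\ge\bar E\,[m(t-a)^2+b]+\bar E|v-a\nu|^2-\bar E\,b|v|^2-o(1).\tag{13}$$
Together with (9), this gives (5). Since $\bar E|a\nu|^2=\delta^2$, the triangle inequality gives (6). Parts 1 and 2 of Proposition 4 follow from (6).

**Step 4: excessive regularization.** In a cell of Step 1, round the first orthonormal tangential coordinate of $x_i^\circ$ to the grid $2\mathbb Z+\omega$, with $\omega$ independent and uniform on $[0,2)$. The rounding error is uniform on $[-1,1]$ and independent of the data. The fidelity cost therefore increases by $1/3$ per point of the cell.

The tangential measure now lies on parallel hyperplanes, each of which collects a slab of width 2. Apply (3) in dimension $d-1$ to each hyperplane, and sum. The distance bound of Step 1, with distances changed by at most 2, bounds the tangential factor by
$$(1+o(1))(2/\pi)^{(d-1)/4}\sqrt{2\sigma^d\rho_c}\;\frac{|P_c|+O(L^{d-1})}2.$$
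The penalty bound for the cell is thus multiplied by $\kappa=(\pi/8)^{1/4}<19/24$.

Round in every cell where this lowers the total bound, and compare with (13). We get
$$\beta\,\bar E|v|^2\ge\bar E\big((1-\kappa)b-\tfrac13\big)_+-o(1).$$
Since $b\ge\ell$ and $\frac85(1-\kappa)>\frac13$, part 3 follows. ∎

### C. Proof of Proposition 5

We first show that a cloud with small nuclear norm cannot correlate strongly with the noise.

**Lemma.** *Let $q\ge1$ be an integer and $N\ge(3n)^{2q}$. There is a function $\Omega\ge0$ of the $\zeta_i$, with $E\Omega\le2$, such that almost surely, for all clouds $X,X'$, there are numbers $w_i\ge2$ with*
$$\operatorname{av}w\le2+2\Omega+\frac{2(R(X)+R(X'))}{\sqrt N}$$
*and*
$$|\zeta_i\cdot(x_i'-x_i)|\le\gamma_i|x_i'-x_i|+\gamma_i^2,\qquad\gamma_i=10\sqrt q\,w_i^{6/q}.$$

*Proof.* Let $\mathbf h(\zeta)=(\mathrm{He}_\alpha(\zeta)/\sqrt{\alpha!})_{|\alpha|=q}$ be the vector of orthonormal Hermite polynomials of degree $q$. It has at most $n^q$ entries. Gaussian hypercontractivity [14, Ch. 5] states that $\|f\|_4\le3^{q/2}\|f\|_2$ for polynomials of degree at most $q$. Hence
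$$E|\mathbf h|^4\le(3n)^{2q}.\tag{14}$$
Put $\Omega=\|\operatorname{av}\mathbf h(\zeta_i)\mathbf h(\zeta_i)^T\|$. This matrix has mean $I$ and Frobenius variance at most $(3n)^{2q}/N\le1$, so $E\Omega\le2$.

Let $H_q(\zeta,e)$ be the coefficient of $s^q$ in $\exp(s\,\zeta\cdot e-s^2|e|^2/2)$, so that
$$H_q(\zeta,e)=\sum_{|\alpha|=q}\frac{\mathrm{He}_\alpha(\zeta)\,e^\alpha}{\alpha!}=\frac{|e|^q}{q!}\,\mathrm{He}_q\Big(\frac{\zeta\cdot e}{|e|}\Big).$$
For any center $c$, the Gaussian features can be realized as
$$\exp(-|x-c|^2/2)\,\big((x-c)^\alpha/\sqrt{\alpha!}\big)_\alpha.\tag{15}$$
Trace duality and the definition of $\Omega$ give, for every $c$ and every unit vector $f$,
$$\operatorname{av}\,e^{-|x_i-c|^2/2}|H_q(\zeta_i,x_i-c)|\le\sqrt{\Omega/N}\,R(X),\qquad\operatorname{av}\,q!\,H_q(\zeta_i,f)^2\le\Omega.\tag{16}$$
The polynomial $\mathrm{He}_q$ is monic, with all its roots in $[-2\sqrt q,2\sqrt q]$. Therefore
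$$|\zeta\cdot e|\le2\sqrt q\,|e|+\big(q!\,|H_q(\zeta,e)|\big)^{1/q}.\tag{17}$$

We next select centers. Let $p_i=N^{-1}\sum_jK(X)_{ij}$. Proposition 1, with $\epsilon=1$ and $z_i=x_i$, gives $\operatorname{av}p_i^{-1/2}\le R(X)/\sqrt N$. The closed ball of radius $\sqrt{2\log(2/p_i)}$ around $x_i$ contains at least $Np_i/2$ points, because each point outside it contributes at most $p_i/2$ to the row sum.

Select disjoint balls greedily, in order of decreasing $p_i$. The selected indices satisfy $\sum_jp_j/2\le1$. Each $x_i$ is assigned to a selected center $c_i=x_j$ with $p_j\ge p_i$, such that the offset $e_i=x_i-c_i$ satisfies
$$|e_i|^2\le8\log(2/p_i).$$
Apply the first bound in (16) at each selected center, and sum with weights $p_j/2$. This shows that
$$k_i=\Omega^{-1/2}(p_i/2)^5|H_q(\zeta_i,e_i)|\quad\text{satisfies}\quad\operatorname{av}k\le R(X)/\sqrt N.$$

Define $p_i',c_i',e_i',k_i'$ in the same way for $X'$. Let $f_i$ be the unit vector along $c_i'-c_i$, or a fixed unit vector if the centers coincide. Summing the second bound in (16) over pairs of centers shows that
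$$k_i''=\tfrac14p_ip_i'\,q!\,H_q(\zeta_i,f_i)^2\quad\text{satisfies}\quad\operatorname{av}k''\le\Omega.$$
The numbers
$$w_i=2+\Omega+p_i^{-1/2}+p_i'^{-1/2}+k_i+k_i'+k_i''$$
thus have the required average.

By construction, $|e_i|^2\le24\log w_i\le2qw_i^{12/q}$. Also $|H_q(\zeta_i,e_i)|\le32w_i^{12}$ and $q!\,H_q(\zeta_i,f_i)^2\le4w_i^5$. The bounds on $e_i$ hold for $e_i'$ as well. By (17),
$$|\zeta_i\cdot e_i|,\ |\zeta_i\cdot e_i'|\le35q\,w_i^{12/q},\qquad|\zeta_i\cdot f_i|\le4\sqrt q\,w_i^{3/q}.$$
The lemma follows on writing $x_i'-x_i=e_i'-e_i+|c_i'-c_i|f_i$ and using $|c_i'-c_i|\le|x_i'-x_i|+|e_i|+|e_i'|$. ∎

Now compare $\hat X$ with $X$ in (1). The lemma and the inequality $2t\gamma s\le s^2/2+2t^2\gamma^2$ give
$$\frac12\operatorname{av}|\hat x_i-x_i|^2+\frac\lambda NR(\hat X)\le2t(1+t)\operatorname{av}\gamma^2+\frac\lambda NR(X).\tag{18}$$
For $q\ge\max(12,\log r)$, concavity gives
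$$\gamma_i^2=100q\,r^{6/q}(w_i/\sqrt r)^{12/q}\le100e^6\big(q+12w_i/\sqrt r\big).$$
Since $t\le1$, the coefficient of $R(\hat X)$ on the right of (18) is at most $9600e^6t/\sqrt{Nr}$. With $A_0=9600e^6$, it is absorbed by the left side. The remaining terms have expectation $O(tq)$, which proves (8).

For the lower bound, let $k=\lfloor(\log r)/2t\rfloor\ge(\log r)/4t$. Draw the $x_i$ independently from $\mathcal N(0,t^2I_k)$ in a $k$-dimensional subspace. Proposition 2 gives $ER(X)\le\sqrt Ne^{kt}\le\sqrt{Nr}$. The Bayes risk per point is $kt^2/2\ge(t\log r)/8$. ∎

### D. Proof of (10) in regime (H)

Here a single prime denotes the first $n_0$ coordinates, and a double prime denotes the rest. Define $\chi_i$ as in Step 2. Form $z_i$, $g_i$, $D_i$ and $u_i$ in $\mathbb R^{n_0}$ from the primed variables, and add $N^{2/3}$ to each $D_i$.

We require $1+N^{2/3}\le N\sigma^{d+1}$. Then (11) holds with $\sigma$ in place of $(N\sigma^d)^{-1}$. The law of $(x_i,z_i)$ does not depend on $n$, and $b\le\beta$. So (12) holds for the primed variables, uniformly in $n$, with a suitable $\epsilon=\epsilon(\sigma)$.

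Put $s_i=\chi_i''\cdot v_i''-|v_i''|^2$. It now suffices to prove that, for each fixed $\sigma$ and large enough $Q(\sigma)$,
$$\frac\lambda NER(\hat X)\ge\bar E\,b(1+u+s-\log b)-\sigma.\tag{19}$$
Constants below may depend on $\sigma$, but not on $n$ or $N$. In particular, $\lambda/\sqrt N$ is a positive constant.

**Moment bounds.** Use the lemma with $q=24$, so that $\operatorname{av}\gamma^2\le C(\operatorname{av}w)^{1/2}$. By (18), Young's inequality and Proposition 2, both $\bar E|\hat x-x|^2$ and $ER(\hat X)/\sqrt N$ are bounded.

Apply the lemma again to $X$ and $\hat X$, this time with the independent standard Gaussian vectors $(\zeta_i',\chi_i'')$. The resulting $\bar E\gamma^4$ is bounded. Subtracting the contribution of the $n_0$ primed coordinates and using Hölder's inequality, we find that $\bar E|\chi''\cdot v''|^{4/3}$ is bounded.

Finally, $u_i\le C+\frac12\log(N/D_i)$. Propositions 1 and 2, applied to the cloud $(z_i/\sqrt\epsilon)$, show that $\bar E(N/D)^{1/2}$ is bounded. Altogether,
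$$\bar E\big[b(1+u+s-\log b)\big]_+^{4/3}\le C.\tag{20}$$

**Truncation.** Fix $A>1$, and call $i$ good if $|v_i''|\le A$ and $|\chi_i''\cdot v_i''|\le A$. The generating function of the $H_j$ depends only on these two bounded scalars. Hence there is a degree $q'=q'(A)$, independent of $n$, such that all good $i$ satisfy
$$e^{-|v_i''|^2/2}\sum_{j\le q'}H_j(\chi_i'',v_i'')\ge e^{s_i-1/A}.$$

Let $\mathbf h_i$ collect the orthonormal Hermite polynomials of $\chi_i''$ of degree at most $q'$. There are at most $n^{q'}$ of them, so (14) applies with $q'$. Let $U$ have columns $D_i^{-1/2}g_i\otimes\mathbf h_i$.

Conditionally on all the $x_i$ and $z_i$, the $\chi_i''$ are independent standard Gaussians. So $UU^*$ has conditional mean at most $I$, and Hilbert–Schmidt variance at most
$$(3n)^{2q'}\sum_iD_i^{-2}\le(3n)^{2q'}N^{-1/3}.$$
If $N\ge A^9(3n)^{6q'}$, Chebyshev's inequality gives $\|U\|\le e^{1/A}$ with probability at least $1-1/A$. On the exceptional event, declare every index bad. By the moment bounds, the expected fraction of bad indices is $O(1/A)$.

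Realize the features as a tensor product, using (15) with $c=0$ in the double-primed coordinates. Trace duality gives
$$\lambda R(\hat X)\ge\sum_{i\text{ good}}e^{u_i+s_i-2/A}\ge\sum_{i\text{ good}}b_i\big(1+u_i+s_i-\log b_i-2/A\big).$$
By (20) and Hölder's inequality, restoring the bad indices costs $O(A^{-1/4})$ per point in expectation. Choose $A$ so that the total loss is at most $\sigma$. Since $n\ge2$, all our requirements on $N$ follow from $N\ge n^{Q(\sigma)}$ for some finite $Q(\sigma)$. This proves (19). ∎

## References

[1] S. Poddar and M. Jacob, "Recovery of noisy points on bandlimited surfaces: kernel methods re-explained," arXiv:1801.00890, 2018.

[2] S. Poddar and M. Jacob, "Recovery of point clouds on surfaces: application to image reconstruction," arXiv:1801.00886, 2018.

[3] G. Ongie, R. Willett, R. Nowak, and L. Balzano, "Algebraic variety models for high-rank matrix completion," *ICML*, 2017.

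[4] Q. Zou and M. Jacob, "Recovery of surfaces and functions in high dimensions: sampling theory and links to neural networks," arXiv:2005.12860, 2020.

[5] J. Fan and T. W. S. Chow, "Exactly robust kernel principal component analysis," *IEEE Trans. Neural Netw. Learn. Syst.*, 2020.

[6] D. Donoho and M. Gavish, "Minimax risk of matrix denoising by singular value thresholding," *Ann. Statist.*, 2014.

[7] C. Genovese, M. Perone-Pacifico, I. Verdinelli, and L. Wasserman, "Nonparametric ridge estimation," *Ann. Statist.*, 2014.

[8] Z. Yao, J. Su, B. Li, and S.-T. Yau, "Manifold fitting," preprint, 2023.

[9] Y. Shen, S. Wang, A. Lamy, M. Avagyan, and J. Wright, "Local averaging accurately distills manifold structure from noisy data," arXiv:2506.18761, 2025.

[10] C. Fefferman, A. Gangopadhyay, M. Lassas, J. Marty, and H. Narayanan, "Denoising data using convex relaxations," arXiv:2605.02327, 2026.

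[11] F. Bach, "Information theory with kernel methods," arXiv:2202.08545, 2022.

[12] H. Widom, "Asymptotic behavior of the eigenvalues of certain integral equations," *Trans. Amer. Math. Soc.*, 1963.

[13] V. Bargmann, "On a Hilbert space of analytic functions and an associated integral transform, Part I," *Comm. Pure Appl. Math.*, 1961.

[14] S. Janson, *Gaussian Hilbert Spaces*, Cambridge University Press, 1997.
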